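# On the Optimal Interweaving of Partial Infinite Swapping Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infinite swapping limit of parallel tempering averages over all $K!$ assignments of particles to temperatures. In practice it is replaced by a sequence of partial schemes, each of which permutes only within small blocks. Dupuis, Liu, Plattner and Doll asked how these should be interwoven. For equally spaced inverse temperatures and reversible dynamics we determine the best worst case performance, up to absolute constants. We construct a random schedule with blocks of size at most $b$, depending only on $K$ and $b$, whose Donsker–Varadhan rate function and spectral gap are at least $c\log b/\log K$ times those of full infinite swapping for every potential. We show that no stationary schedule with this block size, chosen without reference to the potential or the state, has a relaxation time guarantee of better order. Blocks of consecutive temperatures, the usual choice, can lose a factor of order $(K/b)^2$. An example shows that some condition on the spacing is needed.

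## 1. Introduction

Monte Carlo approximation of a Gibbs measure is slow when the potential has several deep wells. Parallel tempering runs $K$ copies of the system at different temperatures and lets them exchange configurations, so that a configuration can leave a well while it is hot. Dupuis, Liu, Plattner and Doll [6] showed that in continuous time the large deviation rate of the empirical measure grows with the frequency of exchange. They identified the limit, in which the assignment of particles to temperatures is always in equilibrium.

Since this limit involves $K!$ weights, they also introduced partial infinite swapping. Here each step equilibrates over a subgroup of the symmetric group $S_K$, and the subgroup changes with time. Their computations with 45 temperatures alternate between two partitions into blocks of at most six consecutive temperatures (see also [16]). They left open the question of which schedule of subgroups is best [6, Section 6.2].

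To see the difficulty, suppose that the energy distribution at each temperature overlaps those at about $m$ others. Full infinite swapping then moves a particle about $m$ places per step. Blocks of consecutive temperatures move it much less when $m$ is large, while blocks of widely separated temperatures hardly move it when $m$ is small. The value of $m$ is not known in advance, and it can vary along the ladder and with the state.

This paper has two purposes. The first is to show that a single schedule serves all scales at a logarithmic price. When the inverse temperatures are equally spaced and the dynamics are reversible, blocks of size at most $b$ come within a factor
$$
L\doteq\lceil \log K/\log b\rceil
$$
of full infinite swapping, up to an absolute constant (Theorem 3.2). Nothing is assumed about the shape of the potential, the dimension, or how fast the dynamics mix. The second purpose is to show that, under the same assumptions, no stationary schedule fixed in advance can improve on the order $L$ (Theorem 4.1). In particular, disjoint pairs already attain the best order available for any bounded block size. Our constants are not optimized, and geometric ladders are not covered.

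We know of no earlier comparison of this kind. Doll and Dupuis [3] argued heuristically that under partial swapping a particle needs order $K^2$ steps to cross the ladder. The methods of [2, 13] approximate the full limit by making many swaps per step, and [11] gives an approximate sampler for the permutation in polynomial time. The choice of temperatures for the full limit is studied in [7]. The spectral gap bounds of [17, 19] concern adjacent swaps and depend on the potential.

Our main tool is a Poincaré inequality for the equilibrium permutation (Theorem 3.3). The closest result is the proof of Fill's conjecture by Greaves and Zhu [9]. In our setting it gives a spectral gap of at least order $K^{-2}$ when each adjacent pair is updated at rate one, and this is sharp. We obtain a gap of order one with the same total rate per temperature, using rates of at most $1/|i-j|$ between temperatures $i$ and $j$. Rates proportional to $1/|i-j|$ were used by Olesker-Taylor [15] for sorting, which is the noiseless form of the problem.

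The paper is arranged as follows. Section 2 describes the models and the measures of performance. Section 3 presents the schedule and derives its performance from the Poincaré inequality. Section 4 gives the lower bound and an example with unequal spacing. The Poincaré inequality is proved in the appendix. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Interwoven partial swapping models

### 2.1. Model setup

Let $S$ be a Polish space with a $\sigma$-finite reference measure $dx$, and let $V:S\to\mathbb R$ be measurable. For temperatures $\tau_1<\dots<\tau_K$ let $\mu_i(dx)\propto e^{-V(x)/\tau_i}dx$ be probability measures, and let $\mu$ be their product, with density $\pi$. Let $\alpha_i$ be any transition kernel that is reversible for $\mu_i$, and put $P=\alpha_1\otimes\dots\otimes\alpha_K$. We call the indices $1,\dots,K$ *sites*. Except in Example 4.3 we assume that for some $h>0$
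$$
1/\tau_i-1/\tau_{i+1}=h,\qquad 1\le i<K. \tag{2.1}
$$

For $\boldsymbol y\in S^K$ write $\boldsymbol y_\sigma=(y_{\sigma(1)},\dots,y_{\sigma(K)})$. A subgroup $A\subset S_K$ defines the kernel
$$
\Pi_Af(\boldsymbol y)\doteq\frac{\sum_{\sigma\in A}\pi(\boldsymbol y_\sigma)f(\boldsymbol y_\sigma)}{\sum_{\sigma\in A}\pi(\boldsymbol y_\sigma)} .
$$
This is the orthogonal projection of $L^2(\mu)$ onto the $A$-invariant functions, and it is the handoff rule of [6]. One step of partial infinite swapping, followed by a handoff, moves the particles according to $\Pi_AP\Pi_A$. Since $\Pi_A^2=\Pi_A$, it does not matter whether a handoff is made between two steps that use the same subgroup. We write $\Pi=\Pi_{S_K}$. The *blocks* of $A$ are its orbits on the sites.

A *schedule* is a stationary sequence $A_1,A_2,\dots$ of random subgroups, generated without reference to the particles. Examples are iid sequences, and periodic sequences such as those of [6] started at a uniformly chosen phase. Step $n$ uses the kernel $\Pi_{A_n}P\Pi_{A_n}$. As in [6, Section 4], steps occur at the times of an independent Poisson process of rate one. We denote the resulting process by $\boldsymbol X(t)$. Full infinite swapping is the schedule $A_n\equiv S_K$, and is indicated by the superscript "full."

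### 2.2. Rate of convergence

For an iid schedule, $\boldsymbol X$ is a reversible jump process with Dirichlet form
$$
\mathcal E(f)\doteq\mathbb E\langle f,(1-\Pi_{A_1}P\Pi_{A_1})f\rangle .
$$
Its Donsker–Varadhan rate function at $\nu\ll\mu$ is
$$
I(\nu)\doteq\mathcal E(\sqrt\theta),\qquad \theta=d\nu/d\mu .
$$
See [5] for conditions under which the empirical measure satisfies a large deviation principle with this rate. Our inequalities do not need such conditions. When $\theta$ is symmetric, $I^{\rm full}(\nu)$ is the rate $I^\infty(\nu)$ of [6]. The asymptotic variance of the time average of a centered function $g$ is $2\sup_f[2\langle g,f\rangle-\mathcal E(f)]$.

For a general schedule we take $\boldsymbol X(0)\sim\mu$ and define the relaxation time
$$
T\doteq\inf\{t:\ \mathbb E f(\boldsymbol X(0))f(\boldsymbol X(t))\le e^{-1}\|f\|^2\text{ for all centered }f\in L^2(\mu)\}.
$$
For an iid schedule this is the reciprocal of the spectral gap.

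All of these quantities refer to the particle process. The empirical measures of [6] also carry weights. The weights have no effect on symmetric observables, and we do not compare their effect on other observables.

**Lemma 2.1.** *Let $\mathcal E^0(f)=\langle f,(1-P)f\rangle$. For an iid schedule, $\mathcal E(f)$ lies between $1/5$ and $5$ times*
$$
\mathcal E^0(f)+\mathbb E\|f-\Pi_{A_1}f\|^2 .
$$

*Proof.* We have $\langle f,(1-\Pi_AP\Pi_A)f\rangle=\|f-\Pi_Af\|^2+\mathcal E^0(\Pi_Af)$. Since $0\le 1-P\le2$, any $f$ and $g$ satisfy $\mathcal E^0(f)\le2\mathcal E^0(g)+4\|f-g\|^2$. Apply this to $f$ and $\Pi_Af$ in both orders. ∎

In particular $\mathcal E\le25\,\mathcal E^{\rm full}$, so the full scheme is the appropriate benchmark.

## 3. A multiscale scheme

### 3.1. The algorithm

Fix an integer $b$ with $2\le b\le K$. For $k=0,\dots,L-1$, the *windows of level $k$* are the intervals $[tb^{k+1},(t+2)b^{k+1})$, $t\in\mathbb Z$. Put
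$$
R_k=\lceil b^k/L\rceil,\qquad p_k=b^{-k}/16,
$$
and give each window of level $k$ its own set of $R_k$ labels.

**Algorithm 3.1** (multiscale partial swapping). At each step, independently of the past, do the following.

1. Each site independently chooses at most one label. Each label of each level $k$ window containing the site is chosen with probability $p_k$.
2. The sites that chose a given label form a block, provided there are at most $b$ of them. All remaining sites are singletons.
3. Let $A$ consist of all permutations within blocks, and move the particles according to $\Pi_AP\Pi_A$.

Step 1 is well defined, because a site lies in two windows of each level and
$$
\sum_k2R_kp_k\le\frac18\sum_k(L^{-1}+b^{-k})\le\frac38.
$$
The weights factor over the blocks, so a handoff requires at most $K\,b!$ of them. We indicate this schedule by the superscript $b$.

**Theorem 3.2.** *Assume (2.1). For every potential, all reversible kernels $\alpha_i$, and all $f\in L^2(\mu)$,*
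$$
\mathcal E^b(f)\ge\frac cL\,\mathcal E^{\rm full}(f).
$$
*Consequently $I^b(\nu)\ge cI^{\rm full}(\nu)/L$ for all $\nu\ll\mu$. The relaxation time and every asymptotic variance are at most $CL$ times those of full infinite swapping.*

### 3.2. Reduction to pairwise swaps

Fix $\boldsymbol y$ and give particle $a$ the *value* $v_a=hV(y_a)$. By (2.1), the probability that $\Pi$ selects the permutation $\sigma$ is
$$
w(\sigma)\propto\exp\Big(\sum_{i=1}^K i\,v_{\sigma(i)}\Big). \tag{3.1}
$$
For a pair of sites $e=\{i,j\}$, let $\sigma^e$ be $\sigma$ with the particles at $i$ and $j$ exchanged, and let $\nabla_ef(\sigma)=f(\sigma^e)-f(\sigma)$. Call nonnegative numbers $\lambda_e=\lambda_{ij}$ *admissible* if
$$
\lambda_{ij}\le\frac1{|i-j|}\quad\text{for all }i\ne j,\qquad\sum_{j\neq i}\lambda_{ij}\le1\quad\text{for all }i .
$$

**Theorem 3.3.** *For every $K\ge2$ and $v\in\mathbb R^K$ there are rates $\lambda_e(\sigma)$, admissible for each $\sigma$ and satisfying $w(\sigma)\lambda_e(\sigma)=w(\sigma^e)\lambda_e(\sigma^e)$, such that for all $f:S_K\to\mathbb R$*
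$$
\operatorname{Var}_wf\le C\,E_w\sum_e\lambda_e(\nabla_ef)^2 .
$$

The proof is in the appendix. The rates depend on the energies, but the algorithm never computes them. The next lemma shows that the random blocks can stand in for any admissible rates.

For $e=\{i,j\}$ let $k$ satisfy $b^k\le|i-j|<b^{k+1}$, and fix a window $W(e)$ of level $k$ that contains $e$. Let $\Omega_e$ be the event that $i$ and $j$ choose the same label of $W(e)$ and that at most $b$ sites choose it. On $\Omega_e$ the transposition of $i$ and $j$ belongs to $A$.

**Lemma 3.4.** *If $\lambda$ is admissible and $Z$ is a real function of the labels, then*
$$
\sum_e\lambda_e\big(\mathbb E[Z\mid\Omega_e]-\mathbb EZ\big)^2\le CL\operatorname{Var}Z .
$$

*Proof.* The number of sites choosing a given label is binomial with mean at most $b/8$. Thus $\mathbb P(\Omega_e)=R_kp_k^2s_e$, where $s_e$ is the probability that at most $b-2$ sites outside $e$ choose a given label of $W(e)$. Markov's inequality gives $s_e\ge3/4$. Put
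$$
G_{ee'}=\Big(\frac{\mathbb P(\Omega_e\cap\Omega_{e'})}{\mathbb P(\Omega_e)\mathbb P(\Omega_{e'})}-1\Big)_+ .
$$
We claim that for every $e$
$$
\sum_{e'}\lambda_{e'}G_{ee'}\le CL. \tag{3.2}
$$
Write $W=W(e)$ and $W'=W(e')$, with levels $k$ and $k'$.

The term $e'=e$ is at most $Cb^{-k}/(R_kp_k^2)\le CL$. If $e$ and $e'$ share one site, the two events are disjoint unless $W=W'$, and in that case $G_{ee'}\le C/(R_kp_k)\le CL$. Such pairs $e'$ have total rate at most 2.

Suppose that $e$ and $e'$ are disjoint. Let $N_u$ count the sites outside $e\cup e'$ that choose the label $u$. Chebyshev's inequality gives $\mathbb P(N_u\ge b-3)\le C/b$. Let $t$ and $t'$ be the values of $\mathbb P(N_u\le b-2)$ for labels of $W$ and $W'$, respectively. Then
$$
1-tt'\le C/b,\qquad 0\le t-s_e\le (C/b)\,p_k1_{\{e'\cap W\ne\emptyset\}},
$$
and similarly for $t'-s_{e'}$.

Given that the sites of $e$ choose $u$ and those of $e'$ choose $u'\ne u$, both events occur with probability at most $tt'$. This is because the occupation numbers of independently placed balls are negatively associated [4]. When $u=u'$ we bound the probability by one. Therefore
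$$
G_{ee'}\le\frac Cb\Big(p_k1_{\{e'\cap W\ne\emptyset\}}+p_{k'}1_{\{e\cap W'\ne\emptyset\}}+R_k^{-1}1_{\{W=W'\}}\Big).
$$
The pairs meeting a given window of level $k$ have total rate at most $2b^{k+1}$, and at most four windows of each level meet $e$. The three terms thus contribute at most $C$, $CL$ and $CL$. This proves (3.2).

For $z_e\ge0$, the bound (3.2) and the symmetry of $G$ give
$$
\operatorname{Var}\Big(\sum_e\lambda_ez_e\frac{1_{\Omega_e}}{\mathbb P(\Omega_e)}\Big)\le\sum_{e,e'}\lambda_e\lambda_{e'}z_ez_{e'}G_{ee'}\le CL\sum_e\lambda_ez_e^2 .
$$
Splitting into positive and negative parts extends the variance bound to all real $z_e$. Now take $z_e=\mathbb E[Z\mid\Omega_e]-\mathbb EZ$. The covariance of $Z$ with the sum on the left is then $\sum_e\lambda_ez_e^2$, and the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 3.2.* Fix $\boldsymbol y$, and regard functions on $S^K$ as functions of $\sigma$ by evaluating them at $\boldsymbol y_\sigma$. Let $\Psi=\Pi_Af$, and let $\bar\Psi=\mathbb E\Psi$ be its average over the labels.

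Since $\nabla_e\Psi=0$ on $\Omega_e$, we have $\nabla_e\bar\Psi=\nabla_eD_e$, where $D_e=\bar\Psi-\mathbb E[\Psi\mid\Omega_e]$. Use Theorem 3.3, then detailed balance, and then Lemma 3.4 with $Z=\Psi(\sigma)$ for each $\sigma$. This gives
$$
\operatorname{Var}_w\bar\Psi\le CE_w\sum_e\lambda_e(\nabla_eD_e)^2\le CE_w\sum_e\lambda_eD_e^2\le CL\,E_w\mathbb E(\Psi-\bar\Psi)^2 .
$$
For each $\sigma$ we have $\mathbb E(f-\Psi)^2=(f-\bar\Psi)^2+\mathbb E(\Psi-\bar\Psi)^2$. Hence
$$
\operatorname{Var}_wf\le2\operatorname{Var}_w\bar\Psi+2E_w(f-\bar\Psi)^2\le CL\,E_w\mathbb E(f-\Psi)^2 .
$$
Integrating over $\boldsymbol y\sim\mu$ gives $\|f-\Pi f\|^2\le CL\,\mathbb E\|f-\Pi_Af\|^2$. Now apply Lemma 2.1. ∎

## 4. Limits on partial swapping

### 4.1. Lower bound

The next result applies to arbitrary subgroups, including the cyclic groups considered in [6].

**Theorem 4.1.** *Assume (2.1) and $K\ge16$. For every schedule there are a potential and reversible kernels for which $T^{\rm full}<\infty$ and*
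$$
T\ge c\,\frac{K\log K}{\mathbb E\log|A_1|}\,T^{\rm full}.
$$
*In particular, if all blocks have size at most $b$, then $T\ge c(\log K/\log b)T^{\rm full}$ in this example. If all blocks consist of at most $b$ consecutive sites, there is an example with $T^{\rm full}<\infty$ and $T\ge c(K/b)^2T^{\rm full}$.*

In our examples $P$ is an orthogonal projection, which permits the following estimates.

**Lemma 4.2.** *Suppose that $P$ is an orthogonal projection.*

(a) *If $f\neq0$ is centered and $Pf=f$, then $T\ge c\|f\|^2/\mathbb E\|f-\Pi_{A_1}f\|^2$.*

(b) *If $0<\gamma\le1$ and $\|g-\Pi g\|^2\ge\gamma\|g\|^2$ for all centered $g$ with $Pg=g$, then $T^{\rm full}\le C/\gamma$.*

*Proof.* For an orthogonal projection $Q$, the decomposition $f-Qg=(1-Q)f+Q(f-g)$ is orthogonal. Induction gives the known bound (cf. [18])
$$
\|f-Q_1\cdots Q_nf\|^2\le\sum_k\|f-Q_kf\|^2.
$$
Averaging over the schedule and the Poisson process, we obtain
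$$
\|f\|^2-\mathbb Ef(\boldsymbol X(0))f(\boldsymbol X(t))\le\|f\|\big(2t\,\mathbb E\|f-\Pi_{A_1}f\|^2\big)^{1/2},
$$
which proves (a).

For (b), a centered $f$ satisfies
$$
\gamma\|Pf\|^2\le\|(1-\Pi)Pf\|^2\le2\|f-\Pi f\|^2+2\|f-Pf\|^2 .
$$
Since $\|f-Pf\|^2=\mathcal E^0(f)$, Lemma 2.1 gives $\gamma\|f\|^2\le C\mathcal E^{\rm full}(f)$. ∎

*Proof of Theorem 4.1.* Let $S=\{-1,1\}\times\mathbb R$, with counting measure times the standard normal law as reference. For $m\in[1,K/4]$ let $V(s,z)=z/(hm)$. The sign $s$ distinguishes two identical wells. Under $\mu_i$ the coordinate $z$ is normal with variance one and, after a shift common to all $i$, mean $i/m$.

Call the sites $i\le K/2$ *cold*. Each kernel $\alpha_i$ resamples $z$ from equilibrium. It keeps $s$ if $i$ is cold, and resamples $s$ otherwise. Thus $P$ is the projection onto functions of the cold signs.

**The full scheme.** We show that
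$$
T^{\rm full}\le C(K/m)^2. \tag{4.1}
$$
Let $d=\lfloor m\rfloor$. Let $B_0$ and $B_1$ be the groups generated by the transpositions $(i,i+d)$ with $\lfloor i/d\rfloor$ even and odd, respectively. Put $\bar\Pi=(\Pi_{B_0}+\Pi_{B_1})/2$, so that $\bar\Pi\ge\Pi$ as quadratic forms.

The generators of each group are disjoint. The two means in a pair differ by $d/m\le1$, so in equilibrium each pair is exchanged with the same probability $\rho\ge c$, independently of the signs.

Under repeated application of $P\bar\Pi P$, a sign therefore performs a symmetric walk with steps $\pm d$, each of probability $\rho/2$, until it leaves the cold sites and is erased. Steps below site 1 are suppressed. Any $\phi$ that vanishes off the cold sites satisfies
$$
\sum_i\phi(i)^2\le(K/d)^2\sum_{i\le K/2}(\phi(i)-\phi(i+d))^2 .
$$
Hence the killed walk has spectral radius at most $1-c(m/K)^2$.

The products of nonempty sets of cold signs form an orthonormal basis for the centered functions in the range of $P$. In this basis $P\bar\Pi P$ is symmetric with nonnegative entries. A row sum of its $n$th power is the probability that all signs in the set survive $n$ steps, which is at most the probability that any given one does. Its norm is therefore at most $1-c(m/K)^2$, and Lemma 4.2(b) gives (4.1).

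**A test function.** Let $f=\sum_i(K/2-i)_+s_i$. Then $Pf=f$ and $\|f\|^2\ge cK^3$.

Fix a subgroup $A$. Let $U=(U_1,\dots,U_K)$ be a uniform element of $A$, and let $Z=U/m+N$ with $N$ an independent standard normal vector. Place particle $a$, with coordinate $Z_a$ and an independent uniform sign, at site $U_a$. The resulting configuration has law $\mu$.

The conditional law of $U$ given $Z$ is proportional to $\exp(\sum_aU_aZ_a/m)$ on $A$. Applying $\Pi_A$ thus replaces $U$ by a conditionally independent copy $U'$. The signs are independent of $(U,U')$, and the coefficients of $f$ are 1-Lipschitz in $i$. Consequently
$$
\|f-\Pi_Af\|^2\le\tfrac12\mathbb E|U-U'|^2=M_A(m^{-2}),
$$
where
$$
M_A(\gamma)\doteq\mathbb E\big|U-\mathbb E[U\mid\sqrt\gamma\,U+N]\big|^2 .
$$
Lemma 4.2(a) and (4.1) now give
$$
T/T^{\rm full}\ge\frac{cK}{\gamma\,\mathbb EM_{A_1}(\gamma)},\qquad\gamma=m^{-2}. \tag{4.2}
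$$

**Choice of the scale.** By the identity of Guo, Shamai and Verdú [10], the mutual information between $U$ and $\sqrt\gamma\,U+N$ has derivative $M_A(\gamma)/2$ in $\gamma$. This information is at most $\log|A|$, and so
$$
\int_{16/K^2}^1\gamma\,\mathbb EM_{A_1}(\gamma)\,\frac{d\gamma}\gamma\le2\,\mathbb E\log|A_1| .
$$
Some $\gamma$ in this range therefore satisfies $\gamma\,\mathbb EM_{A_1}(\gamma)\le\mathbb E\log|A_1|/\log(K/4)$. With (4.2), this proves the first assertion.

The second assertion follows from $|A_1|\le b^K$. For consecutive blocks we have $M_{A_1}\le Kb^2$, and the third follows from (4.2) with $m=K/4$. ∎

### 4.2. Unequally spaced temperatures

Condition (2.1) cannot simply be omitted from Theorem 3.2, even if the schedule is adapted to the ladder.

**Example 4.3.** Let $K\ge16$. Take $1/\tau_1=3$, and place the other inverse temperatures in $[1,1+1/\log K]$. Let $S=\{0,1,-1\}$ with reference masses $1,K^{-2},K^{-2}$, and let $V(0)=0$ and $V(\pm1)=-\log K$. Then $\mu_1(0)\le1/K$, while $\mu_i(\pm1)$ is of order $1/K$ for $i\ge2$. Let $\alpha_1$ be the identity, and let $\alpha_i(x,\cdot)=\mu_i$ for $i\ge2$.

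With probability at least $c$, one of $y_2,\dots,y_K$ equals $1$ and the rest equal $0$. Exchanging a $0$ at site 1 with a $1$ elsewhere multiplies the weight by at least $K^2/e$, and the states $\pm1$ have equal energy. On this event $\Pi$ therefore places a $1$ at site 1 with probability at least $1/3$. Thus $P\Pi P$, as a chain for $y_1$, satisfies Doeblin's condition with an absolute constant. Lemma 4.2(b) gives $T^{\rm full}\le C$.

Now suppose that the blocks of $A$ have size at most $b$. The kernel $\Pi_A$ can change $y_1$ only if another site in its block holds $\pm1$ before or after the move. In equilibrium this has probability at most $Cb/K$. Lemma 4.2(a) with $f=y_1$ gives $T\ge cK/b$ for every schedule with this block size.

**Remark 4.4.** We do not know whether Theorem 3.2 holds for geometric ladders with a constant depending on $\tau_K/\tau_1$. Our proof relies on exactly equal spacing in Lemma 5.2.

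## 5. Appendix

### 5.1. Proof of Theorem 3.3

In this appendix $a,b,c$ denote particles, and $x_i=v_{\sigma(i)}$ is the value at site $i$. Expectations and norms refer to the law (3.1). This law is unchanged if a constant is added to all values. Given the particles outside an interval of sites, the arrangement inside again has a law of the form (3.1).

Let $\varepsilon\in(0,1)$ be an absolute constant, to be fixed in Lemma 5.1. An interval $J$ of integers is *flat* for $\sigma$ if $J\subset[1,K]$ and
$$
|J|\,\min_{z\in\mathbb R}\sum_{j\in J}(x_j-z)^2\le\varepsilon^2 .
$$
Flatness depends only on the set of particles in $J$, and it passes to subintervals.

We first prove the theorem on a flat interval. We then bound the variance in general by a sum of conditional variances over flat intervals and adjacent pairs. These intervals depend on $\sigma$ and have bounded overlap.

### 5.2. The case of a flat interval

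**Lemma 5.1.** *There is an absolute constant $\varepsilon>0$ such that Theorem 3.3 holds for $n$ particles whenever $n\sum_av_a^2\le\varepsilon^2$.*

*Proof.* Particles with very small values are handled by Caputo's reduction to three particles [1]. The others are revealed one at a time, as in the martingale method of Lu and Yau [14].

For a positive law on $S_3$, each pair of particles defines a projection $Q$, namely the identity minus the conditional expectation given the position of the third particle. For the uniform law, the sum of the three projections has spectral gap $3/2$. By continuity we can fix $\delta\in(0,1)$ so that the gap is at least $5/4$ whenever the density relative to the uniform law lies in $[e^{-6\delta},e^{6\delta}]$. Constants in this proof may depend on $\delta$, but not on $\varepsilon$. We require $\eta\doteq4\varepsilon^2/\delta^2\le1/100$, and will reduce $\varepsilon$ further.

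Order the particles so that $|v_1|\ge\dots\ge|v_n|$. Let $Y_a$ be the site of particle $a$, and put $d_a=\min(n,\delta/|v_a|)$. Let $p$ be the number of particles with $d_a<n$. The hypothesis gives
$$
p\le\eta n,\qquad\sum_{a\le p}\frac1{d_a}\le\frac\varepsilon\delta,\qquad\#\{b:|v_b|\ge|v_a|/2\}\le\eta d_a\quad(a\le p). \tag{5.1}
$$
In particular $d_a\ge100$ for $a\le p$. Define
$$
\mathcal D_a(f)=\frac1{d_a}\sum_{b>a}1_{\{|Y_a-Y_b|\le d_a\}}\big(\nabla_{\{Y_a,Y_b\}}f\big)^2 .
$$
Each exchange appearing here changes $w$ by a factor in $[e^{-2\delta},e^{2\delta}]$. The coefficient of a pair $\{i,j\}$ is at most $1/|i-j|$. The coefficients at any one site sum to at most $2+\sum_a1/d_a\le4$. Multiplying them by $\frac14\min(1,w(\sigma^e)/w(\sigma))$ therefore gives admissible rates in detailed balance.

Let $E_a$ and $\operatorname{Var}_a$ denote conditioning on $Y_1,\dots,Y_a$. It suffices to prove, by downward induction on $a=p,\dots,0$, that
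$$
\operatorname{Var}_af\le C_*\,E_a\sum_{b>a}\mathcal D_b(f) \tag{5.2}
$$
for a suitable absolute constant $C_*$.

**Step 1: small values.** Condition on $Y_1,\dots,Y_p$. For each pair of the $N=n-p$ remaining particles, let $Q$ be the identity minus the conditional expectation given all other positions. Let $H$ be the sum of these projections, and $H_t$ the sum within a triple $t$.

The choice of $\delta$ gives $H_t^2\ge\frac54H_t$. Projections of disjoint pairs commute, so their products are nonnegative. Each pair lies in $N-2$ triples, and hence
$$
H^2\ge H+\sum_t(H_t^2-H_t)\ge\frac N4H .
$$
The kernel of $H$ consists of the constants, and $N\ge n/2$. Thus
$$
\operatorname{Var}_pf\le C\,E_p\sum_{b>p}\mathcal D_b(f). \tag{5.3}
$$

**Step 2: the position of one particle.** Fix $a\le p$, condition on $Y_1,\dots,Y_{a-1}$, and write $d=d_a$. By reflection we may assume $v_a>0$. Call a site *free* if it is not among $Y_1,\dots,Y_{a-1}$. Let $\rho$ be the conditional law of $Y_a$, and let $E^i$ denote further conditioning on $Y_a=i$.

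For distinct free sites with $|i-j|\le d$, exchanging their particles shows that
$$
\frac{\rho(j)}{\rho(i)}=E^iR_{ij},\qquad R_{ij}\doteq e^{(j-i)(v_a-x_j)}\in[e^{-2\delta},e^{2\delta}]. \tag{5.4}
$$
Partition $[1,n]$ into consecutive intervals $U_1,\dots,U_q$ with lengths between $\lfloor d/4\rfloor$ and $2\lfloor d/4\rfloor$. By (5.1), each contains between $d/5$ and $d/2$ free sites. Sites in equal or neighboring intervals are within distance $d$.

Under $E^i$, a particle $b>a$ occupies a given site with probability at most $C/d$. Indeed, exchanging that site with any other free site of its interval, except $i$, changes the weight by a factor of at most $e^{2\delta}$. By (5.1), it follows that $E^ix_j\le v_a/2+C\eta v_a\le3v_a/4$ when $\varepsilon$ is small.

Jensen's inequality in (5.4) now gives $\rho(j)\ge\rho(i)e^{(j-i)v_a/4}$ for free sites with $i<j\le i+d$. By chaining, the same holds for all free $i<j$. Since $v_a=\delta/d$, we obtain
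$$
\rho(U_k)\le Ce^{-\delta s/20}\rho(U_{k+s}).
$$

For a function $F$ on the free sites, let $\bar F_k$ be its arithmetic mean in $U_k$. Then
$$
\rho(U_k)^{1/2}|\bar F_k-\bar F_q|\le C\sum_{s=0}^{q-k-1}e^{-\delta s/40}\rho(U_{k+s})^{1/2}|\bar F_{k+s}-\bar F_{k+s+1}| .
$$
Young's convolution inequality gives
$$
\operatorname{Var}_\rho F\le2\sum_k\sum_{i\in U_k}\rho(i)(F(i)-\bar F_k)^2+C\sum_{k<q}\rho(U_k)(\bar F_k-\bar F_{k+1})^2 .
$$
By (5.4), $\rho$ is constant up to a bounded factor on the free sites of neighboring intervals. Jensen's inequality therefore yields
$$
\operatorname{Var}_\rho F\le\frac Cd\sum_i\rho(i)\sum_{j\text{ free},\,|j-i|\le d}(F(j)-F(i))^2 . \tag{5.5}
$$

**Step 3: the induction.** Assume (5.2) at index $a$, and take $F(i)=E^if$. The exchange that gave (5.4) also gives
$$
F(j)-F(i)=\frac{E^i[R_{ij}\nabla_{\{i,j\}}f]+\operatorname{Cov}^i(R_{ij},f)}{E^iR_{ij}} .
$$
For fixed $i$, the variable $R_{ij}$ is a bounded function of $x_j$ alone. The coefficients at each site sum to at most 4, so $G=\sum_jz_jR_{ij}$ satisfies $\sum_{b>a}\mathcal D_b(G)\le C\sum_jz_j^2$ for any real $z_j$. Then (5.2) gives $\operatorname{Var}^iG\le CC_*\sum_jz_j^2$. By duality,
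$$
\sum_j\operatorname{Cov}^i(R_{ij},f)^2\le CC_*\operatorname{Var}^if .
$$
Substituting in (5.5), we find
$$
\operatorname{Var}_{a-1}(E_af)\le C_1E_{a-1}\mathcal D_a(f)+\frac{C_1C_*}{d_a}E_{a-1}\operatorname{Var}_af. \tag{5.6}
$$
Here $C_1$ does not depend on $C_*$ or $\varepsilon$, and we take it to be at least the constant in (5.3).

Suppose that (5.2) holds at indices $a+1,\dots,p$. Insert (5.3) and (5.6) in the decomposition
$$
\operatorname{Var}_af=E_a\operatorname{Var}_pf+\sum_{b=a+1}^pE_a\operatorname{Var}_{b-1}(E_bf).
$$
Using $E_a\operatorname{Var}_bf\le\operatorname{Var}_af$ and (5.1), we obtain
$$
\operatorname{Var}_af\le C_1E_a\sum_{b>a}\mathcal D_b(f)+C_1C_*\frac\varepsilon\delta\operatorname{Var}_af .
$$
The choices $C_*=2C_1$ and $\varepsilon\le\delta/(4C_1^2)$ close the induction. ∎

From now on $\varepsilon$ is fixed, and constants may depend on it.

### 5.3. Preliminary results for the general case

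An *edge at $i$*, where $1\le i<K$, is a pair of permutations that differ by exchanging the particles at sites $i$ and $i+1$. From here on $e$ denotes an edge. Let $\chi_e$ be a centered function of norm one supported on $e$; it is unique up to sign.

The functions $\chi_e$ for the edges at $i$ are orthonormal. Let $Q_i$ be the projection onto their span, so that $1-Q_i$ equilibrates sites $i$ and $i+1$. The projections $Q_i$ and $Q_j$ commute when $|i-j|\ge2$.

A *field* $g$ assigns a number $g(e)$ to each edge, and we write $g_i=\sum_{e\text{ at }i}g(e)\chi_e$. It is a *gradient* if $g(e)=\langle u,\chi_e\rangle$ for some function $u$, in which case $g_i=Q_iu$.

#### 5.3.1. Three consecutive sites

Fix the particles outside the sites $i,i+1,i+2$. The six arrangements of the other three particles form a *hexagon*, with three edges at $i$ and three at $i+1$. Opposite edges exchange the same two particles. Let $\Delta$ be the smaller of 1 and the diameter of the three values.

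The edges at $i$ and those at $i+1$ span two subspaces of dimension three. Both lie in the five-dimensional space of centered functions on the hexagon, so they share a unit vector $\zeta$. Let $g^-$ and $g^+$ be the restrictions of $g_i$ and $g_{i+1}$ to the hexagon, and define
$$
q(g)=\tfrac12\|g^-\|^2+\tfrac12\|g^+\|^2+2\langle g^-,g^+\rangle+\tfrac12\langle g^--g^+,\zeta\rangle^2 . \tag{5.7}
$$
The last term vanishes for a gradient, since then $\langle g^\pm,\zeta\rangle=\langle u,\zeta\rangle$.

**Lemma 5.2.** *For every field, with sums taken over the six edges,*
$$
C^{-1}\Delta^2\sum_eg(e)^2\le q(g)\le C\sum_eg(e)^2 .
$$
*If $g$ is a gradient and $e,e'$ are opposite edges, then $(|g(e)|-|g(e')|)^2\le Cq(g)$.*

The first assertion rests on the angle between the two subspaces. This angle is computed in [9], following Fill. We repeat the calculation because the second assertion needs the explicit matrix.

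*Proof.* Put $s_a=e^{v_a}$, so that the arrangement $abc$ has weight proportional to $s_bs_c^2$. Let $[abc]$ denote its indicator function, normalized in $L^2(w)$. As $(a,b,c)$ runs over the three cyclic shifts of a fixed order, the edge functions are
$$
\chi_c^-=\frac{\sqrt{s_a}\,[abc]-\sqrt{s_b}\,[bac]}{\sqrt{s_a+s_b}},\qquad\chi_c^+=\frac{\sqrt{s_a}\,[cab]-\sqrt{s_b}\,[cba]}{\sqrt{s_a+s_b}} .
$$
Write $g^\pm=\sum_cg^\pm_c\chi^\pm_c$, and put $\xi_c^+=(s_a+s_b)^{-1/2}$ and $\xi^-_c=\sqrt{s_as_b}\,\xi_c^+$. The matrix $M_{cc'}=\langle\chi_c^-,\chi_{c'}^+\rangle$ has zero diagonal, and its other entries are $\xi^-_c\xi^+_{c'}$. Consequently
$$
\det M=\vartheta^2,\qquad\sum_{c,c'}M_{cc'}^2=1+2\vartheta^2,\qquad\vartheta^2\doteq\frac{2s_as_bs_c}{(s_a+s_b)(s_b+s_c)(s_c+s_a)} .
$$
One singular value of $M$ equals 1, corresponding to $\zeta$. The other two therefore both equal $\vartheta$. Moreover,
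$$
\vartheta^{-2}=4\cosh\frac{v_a-v_b}2\cosh\frac{v_b-v_c}2\cosh\frac{v_c-v_a}2,
$$
so that $\frac12-\vartheta\ge\Delta^2/C$.

Split $g^\pm$ into components $t^\pm\zeta$ and components orthogonal to $\zeta$. The former contribute $(t^-)^2+(t^+)^2+t^-t^+$ to $q$. The inner product of the latter is in absolute value at most $\vartheta$ times the product of their norms. Hence $q(g)\ge(\frac12-\vartheta)\sum_eg(e)^2$. The upper bound is immediate from (5.7).

Now let $g$ be the gradient of $u$. By the first assertion we may assume $\Delta<1$. After shifting the values, each $s_a$ is $1+O(\Delta)$. Up to a common factor,
$$
g_c^-=s_c\xi_c^-\,(u(abc)-u(bac)),\qquad g_c^+=s_as_b\xi_c^+\,(u(cab)-u(cba)).
$$
The two families of differences of $u$ have the same sum over $c$, and all six coefficients are $2^{-1/2}+O(\Delta)$. So are the numbers $\xi_c^\pm$. Therefore the sums $\Sigma^\pm=\sum_c\xi_c^\pm g_c^\pm$ satisfy
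$$
(\Sigma^--\Sigma^+)^2\le C\Delta^2\sum_eg(e)^2\le Cq(g).
$$
Finally, $2\xi_c^-\xi_c^+\le1$, and so
$$
\begin{aligned}
q(g)&=\sum_c\Big[\tfrac12(g_c^-)^2+\tfrac12(g_c^+)^2-2\xi_c^-\xi_c^+g_c^-g_c^+\Big]+2\Sigma^-\Sigma^+\\
&\ge\tfrac12\sum_c(|g_c^-|-|g_c^+|)^2-\tfrac12(\Sigma^--\Sigma^+)^2 .
\end{aligned}
$$
The last two displays prove the second assertion. ∎

#### 5.3.2. A decomposition into local forms

We expand the square of $\sum_iQ_i$, as in [9, 12], but we retain the terms from distant pairs. A *cell* is a set of edges, together with a quadratic form $q$, of one of the following three types.

1. A hexagon, with the form (5.7).
2. Two edges $e,e'$ at $i$ that differ by an exchange at $j,j+1$, where $|i-j|\ge2$. The form is $\|Q_j(g(e)\chi_e+g(e')\chi_{e'})\|^2$.
3. A single edge at $1$ or at $K-1$, with the form $g(e)^2/2$. When $K=2$ the edge is counted twice.

Each form is nonnegative, and is at most $C$ times the sum of $g(e)^2$ over the cell. For $|i-j|\ge2$ we have
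$$
2\langle g_i,g_j\rangle=2\langle Q_jg_i,Q_ig_j\rangle\le\|Q_jg_i\|^2+\|Q_ig_j\|^2,
$$
with equality for gradients. Expanding the square therefore gives
$$
\Big\|\sum_ig_i\Big\|^2\le\sum_{\rm cells}q(g),\qquad\text{with equality if $g$ is a gradient.} \tag{5.8}
$$

#### 5.3.3. A Hardy inequality

For an edge $e$ at $i$, let $r(e)$ be the least integer $r\ge1$ for which $[i-r+1,i+r]$ is not flat. This number is the same for both permutations in $e$. It measures the distance over which swaps near $i$ are easy. The next lemma is an inequality of Fefferman–Phong type (cf. [8]).

**Lemma 5.3.** *Every gradient satisfies*
$$
\sum_e\frac{g(e)^2}{r(e)^2}\le C\sum_{\rm cells}q(g).
$$

*Proof.* Fix two particles $a,b$ and the order of all the others. Inserting the pair at sites $k,k+1$ gives an edge $e_k$ for $1\le k<K$. These sequences partition the edges. The edges $e_k$ and $e_{k+1}$ are opposite in a hexagon, whose third particle is the $k$th of the others. Each pair of opposite edges arises exactly once in this way.

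For $1\le k\le K-2$, let $\kappa_k$ be the value of $\Delta^2$ for that hexagon. Put $\kappa_0=\kappa_K=1$ and $\kappa_{K-1}=0$. Let $\psi_k=|g(e_k)|$, with $\psi_0=\psi_K=0$, and define
$$
\mathcal S=\sum_{k=1}^K(\psi_k-\psi_{k-1})^2+\sum_{k=0}^K\kappa_k\psi_k^2 .
$$
By Lemma 5.2 and the cells of type 3, the sum of $\mathcal S$ over all sequences is at most $C\sum_{\rm cells}q(g)$. It therefore suffices to show that $\sum_i\psi_i^2/r(e_i)^2\le C\mathcal S$.

Let $r=r(e_i)$. We first note that
$$
\sum_{0\le k\le K,\ |k-i|\le r}\kappa_k\ge\frac{\varepsilon^2}{4r}. \tag{5.9}
$$
If $[i-r+1,i+r]$ is not contained in $[1,K]$, the sum includes $\kappa_0$ or $\kappa_K$. Otherwise $\sum_j(x_j-v_a)^2>\varepsilon^2/(2r)$ on this interval. After truncation at 1, the term of particle $b$ is at most $\kappa_{i-1}$, and the term of the $k$th other particle is at most $\kappa_k$. This gives (5.9).

Define $\gamma_0=1$ and
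$$
\gamma_k=\kappa_k+\frac{\gamma_{k-1}}{1+\gamma_{k-1}}.
$$
Then $\gamma_k\le2$ and $\gamma_{k-1}^2/(1+\gamma_{k-1})=\kappa_k+\gamma_{k-1}-\gamma_k$. With $X^2=\sum_k\gamma_{k-1}^2\psi_k^2$, summation by parts gives
$$
\frac{X^2}3\le\sum_k\kappa_k\psi_k^2+\sum_k\gamma_{k-1}(\psi_k^2-\psi_{k-1}^2)\le\mathcal S+2X\sqrt{\mathcal S},
$$
where we used $\psi_k^2-\psi_{k-1}^2\le2\psi_k(\psi_k-\psi_{k-1})$. Thus $X^2\le C\mathcal S$. Since $\gamma_k\le\gamma_{k-1}+\kappa_k$ and $\kappa_k\le1$, we also have $\sum_k\gamma_k^2\psi_k^2\le C\mathcal S$.

Induction on $r$ shows that $\gamma_i\ge s/(1+rs)$, where $s$ is the sum of $\kappa_k$ over $\max(0,i-r)\le k\le i$. The recursion started from the right end gives numbers $\tilde\gamma_i$ with the mirror image properties. By (5.9), $\max(\gamma_i,\tilde\gamma_i)\ge1/(Cr(e_i))$, and the lemma follows. ∎

### 5.4. Localization

We now use a Whitney type partition of unity that depends on the permutation. For $k\ge0$ let $\ell_k=\max(1,2^{k-4})$, and for $t\in\ell_k\mathbb Z$ let
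$$
J=J_{k,t}=[t-\ell_k+1,\,t+\ell_k].
$$
Intervals with different indices are regarded as distinct. Write $3J$ and $33J$ for the concentric intervals that are 3 and 33 times as long.

For $k\le4$ the interval $J$ is an adjacent pair, and we call it *active* if $J\subset[1,K]$. For $k\ge5$ we call $J$ active if $3J$ is flat and $33J$ is not. Whether $J$ is active is unaffected by permutations within $J$.

For each $\sigma$, every site lies in at most $C$ active intervals. To see this, suppose that active intervals $J,J'$ with $k,k'\ge5$ intersect and that $\ell_k\ge17\ell_{k'}$. Then $33J'\subset3J$, which is impossible because flatness passes to subintervals. So only boundedly many values of $k$ occur at a site, with at most two intervals for each.

Let $\operatorname{Var}_J$ denote the conditional variance given the particles at all sites outside $J$.

**Lemma 5.4.** *For every $f$,*
$$
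\operatorname{Var}_wf\le C\sum_JE_w\big[1_{\{J\text{ active}\}}\operatorname{Var}_Jf\big].
$$

*Proof.* We may assume that $f$ is centered. The kernel of $\sum_iQ_i$ consists of the constants, so $f=\sum_iQ_iu$ for some $u$. Let $g$ be the gradient of $u$. By (5.8) and Lemma 5.3,
$$
\sum_{\rm cells}q(g)=\|f\|^2,\qquad\sum_e\frac{g(e)^2}{r(e)^2}\le C\|f\|^2. \tag{5.10}
$$

For an edge $e$ at $i$ and $J=J_{k,t}$, put
$$
\varphi_J(e)=\big(1-|\log_2r(e)-k|\big)_+\big(1-|i-t|/\ell_k\big)_+ .
$$
Then $\sum_J\varphi_J=1$, and so
$$
f=\sum_Jf_J,\qquad f_J\doteq\sum_e\varphi_J(e)g(e)\chi_e .
$$
If $\varphi_J(e)>0$, then $i,i+1\in J$ and $J$ is active on $e$. For $k\ge5$ the latter follows from $8\ell_k<r(e)<32\ell_k$ and $|i-t|<\ell_k$. Thus $f_J$ vanishes where $J$ is not active, and it has conditional mean zero given the particles outside $J$. By the Cauchy–Schwarz inequality,
$$
\|f\|^2=\sum_J\langle f_J,f\rangle\le\Big(\sum_J\|f_J\|^2\Big)^{1/2}\Big(\sum_JE_w\big[1_{\{J\text{ active}\}}\operatorname{Var}_Jf\big]\Big)^{1/2}.
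$$
It remains to show that $\sum_J\|f_J\|^2\le C\|f\|^2$.

We need two facts about $r$. First, edges at $i$ and $i+1$ that share a permutation have values of $r$ differing by at most one. This is because the interval of radius $r$ about either edge lies inside the interval of radius $r+1$ about the other. Hence $r$ varies by at most 3 on a hexagon.

Second, let $e$ be at $i$ and let $|j-i|\ge2$. An exchange at $j,j+1$ changes the set of particles in $[i-r+1,i+r]$ only for $r=|j-i|$. The flat radii always form an initial segment of the positive integers. So the exchange changes $r(e)$ by at most one, and it can do so only if $|j-i|\in\{r(e)-1,r(e)\}$. Thus $r$ is constant on all but at most four of the cells of type 2 that contain $e$.

It follows that each edge lies in at most six cells on which some $\varphi_J$ is not constant. For two edges $e,e'$ of any one cell we also have
$$
\sum_J(\varphi_J(e)-\varphi_J(e'))^2\le C/r(e)^2 .
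$$
This is trivial if $r(e)\le100$. Otherwise at most eight terms are nonzero, and in each of them both factors of $\varphi_J$ change by $O(1/r(e))$.

Choose an edge $e'$ in each cell. Since the form of the cell is nonnegative and bounded,
$$
q(\varphi_Jg)\le2\varphi_J(e')^2q(g)+C\sum_{e\in\text{cell}}(\varphi_J(e)-\varphi_J(e'))^2g(e)^2 .
$$
Apply (5.8) to each field $\varphi_Jg$ and sum over $J$. Using $\sum_J\varphi_J^2\le1$ and (5.10), we obtain
$$
\sum_J\|f_J\|^2\le2\sum_{\rm cells}q(g)+C\sum_e\frac{g(e)^2}{r(e)^2}\le C\|f\|^2 .
$$
This completes the proof. ∎

### 5.5. Combining the cases

Suppose that $J$ is active, and condition on the particles outside it. If $k\ge5$, then $J$ is flat. After the values in $J$ are centered, Lemma 5.1 provides admissible rates $\lambda^J$ on pairs in $J$. These rates satisfy detailed balance and control $\operatorname{Var}_J$ with an absolute constant. If $k\le4$, the Metropolis rate $\min(1,w(\sigma^J)/w(\sigma))$ on the single pair $J$ has the same properties.

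Define
$$
\lambda_{ij}=\sum_J1_{\{J\text{ active}\}}\lambda_{ij}^J.
$$
These rates satisfy detailed balance, because exchanges within $J$ do not affect whether $J$ is active. By Lemma 5.4 they satisfy the required Poincaré inequality. Each site lies in boundedly many active intervals, so the rates become admissible after division by an absolute constant. This proves Theorem 3.3. ∎
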